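# Prim Without Sorting: Enumerating a Minimum Spanning Tree in Connected Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that follows a spanning tree while the tree is being computed needs every emitted edge to attach to the part it already has. For minimum spanning trees, Prim's algorithm provides such a *connected order*, but it sorts edge weights and so pays a logarithm per edge. We show that this logarithm can be removed.

We consider connected undirected graphs given as cross-linked adjacency lists. Our main result is a comparison-based Las Vegas algorithm that computes the tree on the first $k$ vertices visited by Prim's algorithm. Its expected time is linear in the sum of the degrees of the first $k-1$ of them, which is optimal on every input. For word-sized integer weights we obtain the same upper bound deterministically.

As a consequence, a minimum spanning tree can be enumerated in connected order from any root, without preprocessing and with delay $O(\Delta)$, where $\Delta$ is the maximum degree. For integer weights this is a worst-case bound. For comparisons it holds for all delays at once with probability at least $1-\delta$, for any fixed $\delta>0$. Without preprocessing, delay $o(\Delta)$ is impossible in general.

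## 1 Introduction

Consider a robot that covers an area along a minimum spanning tree (MST), or a network that is built outward from a source. Work can begin as soon as the first tree edges are known, provided that they can be reached from the starting point.

Casel and Neubert [6] measure such an early start by the *preprocessing time* before the first output and the *delay* between outputs. They enumerate the edges of an MST without preprocessing and with delay $O(\max(\Delta,\mathcal T/n))$, where $\mathcal T$ is the running time of an MST algorithm. They also prove that preprocessing or delay $\Omega(\Delta)$ is necessary. Their first outputs come from a round of Borůvka's algorithm and may be scattered over the whole graph. They name requirements on the order of the output as a next step toward applications.

We study the requirement that the emitted edges always form a tree containing a given root. Prim's algorithm [19], the baseline in the experiments of [6], meets it. With Fibonacci heaps [9] it spends amortized time $O(\Delta+\log n)$ per edge. No comparison-based heap can remove the logarithm, because Prim's order can sort. A linear-time MST algorithm avoids sorting, but processes the whole graph first. So can an MST be grown from a root in time linear in the part grown so far?

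**Our Contribution.** We answer this question affirmatively. Let $T_k$ be the tree on the first $k$ vertices that Prim's algorithm visits, and let $\mathrm{vol}_k$ be the sum of their degrees in the graph. We assume that the two adjacency-list entries of each edge point to each other.

- **Prefixes.** The tree $T_k$ can be computed in time $O(\mathrm{vol}_{k-1})$. The bound holds in expectation if weights can only be compared, and deterministically for word-sized integer weights (Theorem 10). In the comparison model it is optimal on every input (Theorem 3).
- **Enumeration.** The MST can be enumerated in connected order without preprocessing, so that the delay after attaching a vertex $v$ is $O(\deg v)$. For integer weights this always holds. For comparisons it holds throughout the run with probability at least $1-\delta$, for any fixed $\delta>0$ (Theorem 11).

| Task | Weights | Prim's algorithm | This paper |
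|---|---|---|---|
| Compute $T_k$ | comparisons | $O(\mathrm{vol}_{k-1}+k\log k)$ [9] | $O(\mathrm{vol}_{k-1})$ expected |
| Compute $T_k$ | integers | $O(\mathrm{vol}_{k-1}+k\log\log k)$ [20] | $O(\mathrm{vol}_{k-1})$ worst case |
| Delay | comparisons | $O(\Delta+\log n)$ amortized | $O(\Delta)$ with probability $\ge1-\delta$ |
| Delay | integers | $O(\Delta+\log\log n)$ amortized | $O(\Delta)$ worst case |

*Table 1: Bounds without preprocessing. Delays refer to connected order, and $\delta>0$ is fixed.*

The closest earlier result is Frederickson's $O(k)$-time selection of the $k$ smallest items of a binary heap [8]. It is the special case of our problem in which the graph is a binary tree whose weights increase away from the root. Kaplan, Kozma, Zamir and Zwick [13] simplified it and extended it to arbitrary degrees. They use a soft heap [7] and explore below every item that becomes corrupt. We adopt this idea, but general graphs add two obstacles. Light edges can hide behind heavy ones, and many speculative searches can run through the same vertices.

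We overcome these obstacles in two steps. First, we simplify the explored graph until it contains disjoint branching paths everywhere. A randomized search along these paths makes constant expected progress at constant expected cost, however often the area has been searched before. This gives a linear number of comparisons, but needs expensive bookkeeping. Second, we reduce prefixes of size $k$ to prefixes of size $O(\log k)$. After two such reductions the bookkeeping fits into a table.

Several ingredients come from elsewhere. The reduction combines Frederickson's grouping of boundary items with the bounded growth and contraction of Fredman and Tarjan [9]. Precomputed decision trees for tiny MST instances are used by Pettie and Ramachandran [18]. Our search uses the Russian roulette of Monte Carlo simulation [12]. That expansion yields branching trees is familiar from infinite graphs [2].

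For the *whole* MST, linear time is known with randomization [14] and for integer weights [10]. A deterministic comparison-based linear bound was obtained recently by Khanna, Putterman and Song, as reported in [17, Theorem 6.5]. These bounds depend on the size of the entire graph. Working-set heaps make Prim's algorithm faster on favorable graphs [3], but it still produces its full order. Prefixes of Prim's algorithm are also studied as invasion percolation [1], and localized runs serve as a subroutine in local algorithms [16]. We know of no earlier linear bound for computing prefixes in general graphs.

## 2 Preliminaries and Techniques

### 2.1 Graph Notation and Data Structure

The input is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ vertices, $m$ edges, weights $w$ and a root $r$. We break ties between weights by vertex IDs. Thus all weights are distinct and the MST is unique. A graph is *subcubic* if all degrees are at most three.

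Degrees can be read in constant time. Adjacency lists are *cross-linked*: they are doubly linked, and the two entries of an edge point to each other. These links are an addition to the input model of [6]. As in [5, 6], we use a word RAM with lazily initialized memory, so an array can be reserved or reset in constant time.

In the *comparison model*, weights are real numbers that can only be compared, at constant cost. By *integer weights* we mean weights that fit into a word, on a RAM with the operations of [10], including multiplication. Our randomized algorithms never give a wrong output. Logarithms are binary unless a base is shown.

### 2.2 Known Tools

We use linear-time selection [4], Hall's theorem [11], and the following results.

- **MST algorithms.** A minimum spanning forest of a graph with $m$ edges can be found by comparisons in expected time $O(m)$, and within time $O(m)$ with probability $1-e^{-\Omega(m)}$ [14]. For integer weights it can be found deterministically in time $O(m)$ [10].
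- **Fibonacci heaps** [9] with at most $k$ items take amortized time $O(\log k)$ for extract-min and $O(1)$ for insert, find-min and decrease-key.
- **Atomic heaps** [10] hold up to $\log^2 k$ integer keys and take amortized constant time per operation, after $O(k)$ setup time.
- **Soft heaps** [7], in the form of [13, Section 2], take amortized constant time per operation for any fixed $\varepsilon>0$. They may raise keys, and an item whose key has been raised is *corrupt*. After $I$ insertions, the heap contains at most $\varepsilon I$ corrupt items. Insertions corrupt nothing. Extract-min removes an item of smallest current key and then reports the items that have newly become corrupt.

### 2.3 Prim Prefixes and Connected Order

Prim's algorithm starts at $v_1=r$ and repeatedly selects the lightest edge leaving the visited set. Let $v_1,v_2,\dots$ be the order of its visits. We write $P_k=\{v_1,\dots,v_k\}$, let $T_k$ be the selected tree on $P_k$, and put $\mathrm{vol}_k=\sum_{i\le k}\deg(v_i)$. If the component of the root has fewer than $k$ vertices, $P_k$ is that component. An enumeration is in *connected order* if the edges emitted so far always form a tree containing $r$.

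Prim's algorithm behaves identically on a graph and on its MST. If $P_k\subseteq S$, it also builds the same $T_k$ on $G[S]$ as on $G$. By the next lemma, it therefore suffices to find a small superset of $P_k$.

**Lemma 1.** *Given a rooted weighted tree, one can compute in linear time (i) the vertices that Prim's algorithm visits before a given vertex $t$, and (ii) the set $P_k$ for a given $k$.*

*Proof.* (i) Proper ancestors of $t$ come before $t$, and proper descendants come after it. For any other vertex $u\ne t$, let $x$ be the lowest common ancestor of $u$ and $t$. Of the paths from $x$ to $u$ and from $x$ to $t$, the one with the smaller maximum is completed before the heaviest edge of the other is selected. All these maxima can be computed in linear time.

(ii) Let $t$ be a centroid, and let $P$ be the set of vertices visited up to and including $t$. If $k=|P|$ we are done. If $k<|P|$ we recurse on the subtree $P\setminus\{t\}$.

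Otherwise, label every $u\notin P$ with the heaviest edge on the path from $P$ to $u$. These vertices are visited in order of nondecreasing label. Select the $(k-|P|)$-th smallest label $f$ and take all vertices with smaller labels. The vertices labeled $f$ form a subtree below $f$ and are visited consecutively, so we recurse on this subtree for the remainder.

In both cases the recursion is on a subtree that avoids the centroid, and hence has at most half the size. ∎

### 2.4 The Working Graph

Fix $k$. Our algorithms maintain a set $S$ of *marked* vertices and a multigraph $W$ whose *nodes* partition $V$. Initially $S=\{r\}$ and $W=G$. Only the part of $W$ at marked vertices is stored.

The node $\rho$ containing $r$ has only marked vertices, and its edges are the *frontier edges*. Every other node is either *closed*, with no unmarked vertex, or *open*, with exactly one. Loops are dropped at once. We allow five operations.

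- **Mark:** Mark the unmarked vertex of an open node.
- **Delete:** Remove an edge that is the heaviest on some cycle.
- **Merge:** Contract the lightest edge of a closed node.
- **Advance:** Contract the lightest frontier edge. If its other end is open, first mark the unmarked vertex there.
- **Reroute:** Let $g=\{x,y\}$ with $x,y\neq\rho$, and suppose that some path from $\rho$ to $x$ uses only edges lighter than $g$. Replace $g$ by an edge $\{\rho,y\}$ of the same weight.

A state is *unfinished* if $P_k\not\subseteq S$. In such a state, let $z$ be the last unmarked vertex of $P_k$. Run Prim's algorithm on $W$ from $\rho$ until it reaches the node of $z$, and let $\Lambda$ be the largest weight it selects. This value is used only in the analysis.

**Lemma 2.** *As long as the state is unfinished, the following hold.*

*(a) $\Lambda$ never increases.*

*(b) Some frontier edge has weight at most $\Lambda$.*

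*(c) If an open node is reachable from $\rho$ by edges of weight less than $\Lambda$, its unmarked vertex lies in $P_k$.*

*(d) A vertex marked by Advance lies in $P_k$.*

*Proof.* We show that no operation changes the relative order in which Prim's algorithm on $W$ reaches the remaining unmarked vertices. We also show that no operation adds a weight to those selected on the way to any of them.

Mark does not change the graph. Delete removes an edge that is never selected. Advance performs the first step of the run.

For Reroute, an edge lighter than $g$ leaves the visited set as long as $x$ is unvisited, so neither version of $g$ is selected. Once $x$ is visited, the two versions are equivalent.

For Merge, let $f=\{v,y\}$ be the lightest edge of the closed node $v$. If $v$ is visited before $y$, it is entered by an edge heavier than $f$, so $f$ is selected next. If $y$ is visited first, then $v$ is entered by $f$, and all edges selected in between are lighter than $f$. Making the other edges of $v$ available earlier does not affect these selections, since they are heavier than $f$. In both cases the contracted run merely omits $f$, and the merged node takes the place of $y$.

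Hence unmarked vertices are reached in the same order as in $G$. Those in $P_k$ come first, which gives (d). Marking can only move $z$ earlier, which gives (a). The first selected edge gives (b). Finally, the edge of weight $\Lambda$ is selected only after every node reachable by lighter edges has been visited. These nodes precede that of $z$, which gives (c). ∎

## 3 Theoretical Results

We begin with the lower bounds. We then treat subcubic graphs, and finally pass to arbitrary degrees and to enumeration.

### 3.1 Lower Bounds

**Theorem 3.** *Consider algorithms in the comparison model that may be randomized but never err.*

*(a) On every input and for every $2\le k\le n$, computing $T_k$ takes time $\Omega(\mathrm{vol}_{k-1})$.*

*(b) For every $\Delta\ge3$ there are graphs of maximum degree $\Delta$ on which enumeration in connected order needs preprocessing or delay $\Omega(\Delta)$.*

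*Proof.* (a) At least $\mathrm{vol}_{k-1}/2$ edges touch $P_{k-1}$. Suppose that one of them is neither in $T_k$ nor used in a comparison. Make it the lightest edge of the graph. The execution is unchanged, but Prim's algorithm now selects this edge as soon as one endpoint is visited. So the output is wrong. Hence each of these edges is compared or written.

(b) Join $r$ to $\Delta$ vertices of a path, by edges heavier than all path edges. The first output must be the lightest edge at $r$. If another edge at $r$ has not been compared by then, it can be made the lightest edge at $r$ while staying heavier than the path edges. ∎

It matters that we ask for the tree $T_k$ and not for the sequence $v_1,\dots,v_k$. In a complete binary tree whose leaf edges are the heaviest, that sequence sorts the leaf edges.

### 3.2 A Linear Number of Probes and Comparisons

In this subsection $G$ is subcubic. To *probe* a vertex is to read its adjacency list, and we probe exactly the marked vertices. The *cost* of a run is its number of probes, comparisons, coin flips and soft heap operations. All other computation is free until Lemma 7.

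We first need a way to reach the leaves of a tree of unknown depth. A binary tree is *full* if every inner node has two children. Visiting a node reveals whether it is a leaf and gives access to its children.

**Lemma 4.** *There are a constant $\gamma>0$ and a randomized procedure that, started at the root of any finite full binary tree, visits in expectation at most $11$ nodes and at least $\gamma$ leaves. It uses $O(1)$ coin flips per visited node.*

*Proof.* Consider a preorder traversal in which a fair coin decides at each inner node which child comes first. Let $\ell_t$ be the number of leaves among its first $t$ nodes, and put $x_t=t-4\ell_t$. Let $M_t$ be the least power of two that is at least $\max(1,x_1,\dots,x_{t-1})$, and put $p_t=M_t^{-2}$. Since $x_t\le M_t+1$, the value of $M$ at most doubles in a step.

The procedure follows this traversal. Before each step $t$ with $M_t=2M_{t-1}$, it aborts with probability $3/4$. It also stops once the sum of $p_t$ over the leaves visited so far reaches $1$.

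Condition on the traversal order. Let $\tau$ be the last step in the absence of aborts. Each step $t\le\tau$ is executed with probability $p_t$. So the expected number of visited leaves is the sum $\sigma$ of $p_t$ over the leaf steps $t\le\tau$, and $\sigma<2$.

**Number of nodes.** The expected number of visited nodes is
$$\sum_{t\le\tau}p_t=4\sigma+\sum_{t\le\tau}p_t\,(x_t-x_{t-1}).$$
Write $p_t=\frac34\sum_{j:\,2^j\ge M_t}4^{-j}$. For each $j\geq 0$, the steps with $M_t\le2^j$ form an initial segment. Over this segment the differences $x_t-x_{t-1}$ add up to at most $2^j+1$. The expectation is therefore at most
$$8+\tfrac34\sum_{j\ge0}4^{-j}(2^j+1)=10.5.$$

**Number of leaves.** Let the tree have $L$ leaves. Fix a node $u$, and let $t$ be its position in the traversal. Suppose that the path to $u$ takes the first child $a$ times and the second child $b$ times.

Besides this path, the first $t$ steps visit $b$ complete subtrees. These have $\ell\ge b$ leaves and $2\ell-b$ nodes in total. Thus $t=a+1+2\ell$, and $x_t\le a+1-2b$.

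Each edge of the path independently contributes $+1$ or $-2$ to $a-2b$, with equal probability. Since $\frac12\left(\frac32+\frac49\right)<1$, we have $\mathbb E[(3/2)^{a-2b}]\le1$. Put $y=\log_{3/2}(4L)$. Markov's inequality gives $\Pr[a-2b\ge y]\le1/(4L)$.

There are fewer than $2L$ nodes. So with probability at least $1/2$, all $M_t$ are at most $2(1+y)$. In that event, either the stopping rule gives $\sigma\ge1$, or all leaves are counted and
$$\sigma\ge\frac{L}{4\,(1+\log_{3/2}(4L))^2}.$$
This expression has a positive infimum over $L\ge1$. ∎

Next we find full binary trees in the explored graph. Call an edge *known* if one of its original endpoints is marked. All edges at $\rho$ and at closed nodes are known. The procedure **Normalize** applies the following rules for as long as possible.

1. If a closed node has degree at most $11$, apply Merge to it.
2. If a nonempty set $X$ of nodes spans at least $2|X|$ known edges, compute a minimum spanning forest of these edges and Delete the rest of them.

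**Lemma 5.** *After Normalize, every closed node can be assigned two neighbors other than $\rho$ as its children, such that no node has two parents and the child relation has no cycle.*

*Proof.* By Rule 2, every subgraph formed by known edges has a node of degree at most three. Remove such nodes one by one and reverse the order of removal. Then every node has at most three known edges to earlier nodes.

By Rule 1, every closed node has at least nine edges to later nodes. A set $X$ of closed nodes thus sends at least $9|X|$ edges forward, and each node receives at most three. So these edges end in at least $3|X|$ distinct nodes.

Apply Hall's theorem to three copies of every closed node. It assigns to each closed node three later neighbors, with no node assigned twice. Keep two that differ from $\rho$. ∎

Fix one edge from each parent to each of its children. The *search tree* of a frontier edge $e=\{\rho,v\}$ has root $v$, entered by $e$. A node entered by an edge $g$ is

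- a *blocked leaf* if $w(g)>w(e)$;
- an *open leaf* if it is open and not blocked;
- an inner node with its two assigned children otherwise.

By Lemma 5 this is a finite full binary tree of distinct nodes. Visiting a node takes one comparison.

The procedure **Test**$(e)$ runs Lemma 4 on this tree. It then applies Reroute to the entering edge of each visited blocked leaf, making that leaf adjacent to $\rho$. It also applies Mark to each visited open leaf. Rerouting is allowed because the path from $\rho$ to the parent of a leaf has only weights at most $w(e)$.

The main algorithm keeps *tokens* in a soft heap. Whenever an edge becomes a frontier edge, we insert a token for it, keyed by its weight. An edge may receive further tokens, and among tokens of the same edge the newer one counts as smaller.

```
Algorithm 1: Explore
  probe r and insert a token for each of its edges
  while there is a frontier edge:
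      extract a minimum token x; let C be the newly corrupt tokens
      if x was not corrupt and its edge is still a frontier edge:
          Advance along that edge
      for each token in C, with edge e:
          Normalize
          if e is still a frontier edge:
              Test(e)
              insert a new token for e
```

**Lemma 6.** *For a suitable constant $\varepsilon$, every subcubic graph and every $k$, Algorithm 1 has marked all of $P_k$ after expected cost $O(k)$.*

*Proof.*

**Correctness.** At each extraction, the newest token of every frontier edge is in the heap and is not corrupt. Indeed, the loop replaces such a token when it becomes corrupt, and contracts the edge when the token is extracted. So if an uncorrupt token of a frontier edge is extracted, that edge is the lightest frontier edge. Thus Advance is used correctly, and Lemma 2 applies.

Consider the run up to the end of the Advance or Test that completes the marking of $P_k$. Let $N$, $R$ and $I$ be its numbers of marked vertices, tests and token insertions. At most $3N$ edges ever become known, and each becomes a frontier edge at most once. Hence
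$$I\le3N+R. \tag{1}$$

**Number of tests.** Every leaf visited by a test yields a newly marked vertex or a new frontier edge. So all tests together visit at most $4N$ leaves. Whether an $i$-th test takes place is decided before its coins are flipped, and so is its search tree. Summing the lower bound of Lemma 4 over all $i$ gives
$$\gamma\,\mathbb E[R]\le4\,\mathbb E[N]. \tag{2}$$
Since $N\le n$, all these expectations are finite.

**Number of marked vertices.** Call Test$(e)$ *futile* if $w(e)\ge\Lambda$ when it starts. By Lemma 2(c) and (d), only futile tests can mark vertices outside $P_k$.

Consider the corrupt token that triggered a futile test of $e$. By Lemma 2(a) and (b), at every later extraction of the run some frontier edge has weight at most $w(e)$. Its newest token is uncorrupt and smaller than the triggering token, even if that edge is $e$ itself. So the triggering token is never extracted.

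Different tests are triggered by different tokens. At the end, the tokens of all futile tests are thus in the heap and corrupt. Consequently there are at most $\varepsilon I$ futile tests.

For a fixed input, whether a test is futile is also decided before its coins are flipped. By Lemma 4, each futile test marks at most $11$ vertices in expectation. With (1) and (2), we get
$$\mathbb E[N]\le k+11\varepsilon\,\mathbb E[I]\le k+11\varepsilon\,(3+4/\gamma)\,\mathbb E[N].$$
Choose $\varepsilon\le1/(22(3+4/\gamma))$. Then $\mathbb E[N]\le2k$, and so $\mathbb E[R]$ and $\mathbb E[I]$ are $O(k)$.

**Total cost.** The soft heap costs $O(I)$, and each test has constant expected cost. Rule 1 costs $O(1)$ and lowers the number of closed nodes, so it is applied at most $N$ times. Rule 2 has expected cost linear in the number of edges it examines, and it deletes more than half of them. All its applications therefore cost $O(\mathbb E[N])$ in expectation. ∎

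For tiny prefixes, the free computation can be done in advance.

**Lemma 7.** *Let $b\ge2$. After a setup of time $2^{O(b\log b)}$ that does not depend on the graph, $P_b$ can be computed in any subcubic graph in expected time $O(b)$.*

*Proof.* By Lemma 6 and Markov's inequality, there is a constant $c$ such that Algorithm 1, cut off at cost $cb$, marks $P_b$ with probability at least $1/2$.

Name the vertices in the order in which they are first seen. The next action is then determined by the results of earlier probes, comparisons and coin flips. A probe has $O(b^3)$ possible results. So the truncated algorithm is a decision tree with $2^{O(b\log b)}$ nodes. Each node can be computed in time $2^{O(b)}$, by trying all sets of nodes at known edges for Rule 2. The setup stores this tree.

On an actual graph we follow the stored tree in time $O(b)$. We then compute the Prim prefix of size $b$ in the subgraph of $G$ formed by the edges at marked vertices, using an MST algorithm and Lemma 1. We accept if all vertices of this prefix are marked, and repeat otherwise.

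An accepted prefix is correct, because all edges at its vertices were present. We accept whenever $P_b$ has been marked, so the expected number of attempts is at most two. ∎

### 3.3 From Small Prefixes to Large Ones

**Lemma 8.** *Let $k\ge2$ and $B=\lceil\log k\rceil$. In a subcubic graph, $T_k$ can be computed deterministically in time $O(k)$ plus the time for*

- *$O(k/B)$ computations of $P_{7B}$ in subcubic graphs that can be accessed with constant overhead,*
- *$O(k/B)$ MST computations on $O(B)$ edges, and one on $O(k)$ edges.*

*Proof.* We use a working graph in which every open node is a single vertex. Closed nodes are called *regions*. A Fibonacci heap holds every region, keyed by the lightest frontier edge into it, or by $\infty$ if there is none.

A frontier edge to an unmarked vertex is kept either in a list called the *buffer* or in a *parked list*. Each parked list is also in the heap, keyed by its smallest weight at the time of parking. A list entry becomes *stale* when its other end is marked. Stale entries stay in place and are ignored when read. Initially the buffer holds the edges at $r$.

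We scan the edges of a vertex when it is marked and when it joins $\rho$. These scans update the keys of regions and append new frontier edges with an unmarked end to the buffer.

For a list $F$ of at most $6B$ entries, define a subcubic graph $G_F$ as follows. Take the subgraph induced by the unmarked vertices. Add the non-stale edges of $F$, each with its own dummy vertex in place of $\rho$. Join the dummy vertices by a path of edges lighter than all others.

Started at a dummy vertex, Prim's algorithm visits this path first. Let $X(F)$ be the next $B$ vertices it visits, or all remaining ones if there are fewer. If $F$ has no non-stale entry, $X(F)$ is empty. One computation of $P_{7B}$ in $G_F$, followed by an MST computation and Lemma 1, yields $X(F)$.

The algorithm performs a group step whenever the buffer has at least $6B$ entries, and a growth step otherwise.

**Group step.** Remove a list $F$ of $6B$ entries from the buffer and mark $X=X(F)$. Park the edges of $F$ that are still not stale, if there are any.

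Take the edges at $X$, identify all their ends outside $X$ into one node, and compute the MST of this graph. It divides $X$ into trees, each with one outgoing MST edge. Contract each tree. If its outgoing edge leads to $\rho$ or to an existing region, contract that edge too. Otherwise the tree becomes a new region.

**Growth step.** Let $F$ be the buffer and $X=X(F)$. Let $\mu$ be the smallest key in the heap, or $\infty$ if the heap is empty. Form a graph on $X\cup\{\rho,t\}$, where $t$ is a new vertex, with

- the edges inside $X$ and the buffer edges into $X$,
- all edges from $X$ to regions, redirected to $t$, and
- an edge $\{\rho,t\}$ of weight $\mu$.

Use an MST computation and Lemma 1 to find the set $Y\subseteq X$ that Prim's algorithm, started at $\rho$, visits before $t$. Mark $Y$ and contract it into $\rho$.

If $|Y|<B$, also extract the minimum from the heap. If it is a region, contract it into $\rho$. If it is a parked list, *release* it by appending it to the buffer. If there is no finite key to extract, stop.

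**Correctness of a group step.** By the cut rule, the lightest edge leaving any subset of $X$ lies in the computed MST. While one of the trees has at least two nodes, it has a node that is not incident with its outgoing edge. The lightest edge of that node is therefore inside the tree. Once the tree is a single node, its lightest edge is the outgoing edge. So all contractions are Merge operations.

We claim that at most one new region arises. If $X$ has an edge to an unmarked vertex, let $f^*$ be the edge that Prim's algorithm on $G_F$ selects after visiting $X$. Let $f\ne f^*$ be an edge from some $u\in X$ to an unmarked vertex. All edges selected after the visit of $u$, up to and including $f^*$, are lighter than $f$.

If no selected edge is heavier than $f$, then $u$ is joined to $\rho$ by edges lighter than $f$. Otherwise, let $h$ be the last selected edge that is heavier than $f$. The edges selected after $h$ are lighter than $h$, so none of them starts in the set visited before $h$. They therefore form a tree that contains both $u$ and $f^*$.

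In either case, $u$ is joined to the outside of $X$ by edges lighter than $f$. So $f$ is not in the computed MST, and only $f^*$ can give rise to a new region.

**Correctness of a growth step.** Until $t$ is reached, the run on the small graph agrees with the run on $G_F$. Each selected edge is also lighter than $\mu$ and lighter than every available edge to a region. It is thus the lightest frontier edge, and contracting $Y$ is a sequence of Advance operations.

Now let $|Y|<B$. We claim that the smallest key in the heap is at most the weight of every frontier edge. This is clear for edges into regions and for parked edges. Any other frontier edge is an edge of $G_F$ that leaves $Y$ or the dummy path. If such edges exist, the lightest one leads into $X\setminus Y$, because $|Y|<B$. It was therefore present in the small graph, and a lighter edge to $t$ was selected. The weight of that edge is at least the current smallest key, which proves the claim.

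It follows that contracting an extracted region is an Advance. It also follows that the algorithm stops only when no frontier edge is left.

**Number of steps.** Consider a moment between steps at which the state is unfinished. Let $g$ be the number of group steps so far and $q$ the number of releases. Let $a$ count the root and the vertices marked in growth steps. These $a$ vertices lie in $P_k$ by Lemma 2(d).

Consider a released list, with key $\kappa$, and the group step that parked it. The parked edges were available throughout the run on $G_F$ but were not selected. So that step had $|X|=B$, and all of $X$ was reachable from $\rho$ by edges lighter than $\kappa$.

At the release, the claim above and Lemma 2(b) give $\kappa\le\Lambda$. By Lemma 2(a), this inequality also held at the start of the group step. So $X\subseteq P_k$ by Lemma 2(c). Different steps mark disjoint sets, and hence
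$$a+qB\le k.$$

At most $a+gB$ vertices are marked, and each puts at most three edges into the buffer. Each release adds at most $6B$ entries, and each group step removes $6B$. Therefore
$$6Bg\le3(a+gB)+6Bq\le3Bg+6k,$$
which gives $g\le2k/B$.

Each group step inserts at most two items into the heap. Each growth step marks $B$ vertices of $P_k$ or extracts an item. So there have been at most $k/B+2g$ growth steps, and at most $7k/B$ steps in total.

We run $\lfloor7k/B\rfloor+1$ steps, unless the algorithm stops earlier. Then $P_k\subseteq S$ and $|S|=O(k)$. The MST of $G[S]$ and Lemma 1 give $T_k$.

**Time complexity.** Each marked vertex stores the name of its node. Two existing regions are never united, so this name changes only when the vertex joins $\rho$. Renaming and scanning thus take time $O(k)$ in total. Apart from the calls in the statement, each step takes further amortized time $O(B+\log k)=O(B)$. ∎

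**Lemma 9.** *In a subcubic graph, $T_k$ can be computed by comparisons in expected time $O(k)$, and within time $O(k)$ with probability $1-e^{-\Omega(k/\log k)}$. For integer weights it can be computed deterministically in time $O(k)$.*

*Proof.* For comparisons, let $B=\lceil\log k\rceil$ and $b=7\lceil\log(7B)\rceil=O(\log\log k)$. Run the setup of Lemma 7 once, in time $2^{O(b\log b)}=O(k)$. Lemma 8, applied with $7B$ in place of $k$, now computes $P_{7B}$ in expected time $O(B)$. A second application of Lemma 8 computes $T_k$ in expected time $O(k)$.

For the tail bound, consider the $O(k/B)$ small calls of the outer application. Restart a call whenever it exceeds twice its expected time bound. Every attempt takes time $O(B)$ and succeeds with probability at least $1/2$, conditioned on the past. By a Chernoff bound [15], $O(k/B)$ attempts suffice except with probability $e^{-\Omega(k/B)}$. Pad the final MST instance to $\Theta(k)$ edges, so that it takes time $O(k)$ except with probability $e^{-\Omega(k)}$.

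For integer weights, apply Lemma 8 once and use the MST algorithm of [10]. Compute $P_{7B}$ by Prim's algorithm with an atomic heap, which has to hold only $O(\log k)$ edges. Tie-breaking and dummy weights enlarge keys to a constant number of words, which costs a constant factor. ∎

### 3.4 Arbitrary Degrees and Enumeration

Let $G'$ be the subcubic graph with one vertex for each adjacency-list entry of $G$. Join the two entries of an edge by that edge. Join consecutive entries of a list by dummy edges that are lighter than all edges of $G$. The cross-linked lists let us access $G'$ in constant time without building it. Its root is the first entry of $r$.

Once Prim's algorithm on $G'$ enters a list, it visits the whole list before selecting another edge of $G$. It therefore selects the edges of $G$ in their original order. Its first $K$ vertices meet the list of $v_i$ exactly if $K>\mathrm{vol}_{i-1}$.

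Let *round* $j\ge1$ apply Lemma 9 to $G'$ with $K=2^j$ and contract the dummy edges. The result is $T_{k_j}$, where $k_j$ is the least index with $\mathrm{vol}_{k_j}\ge2^j$, or $n$ if there is none. Put $k_0=1$.

**Theorem 10.** *Let $G$ be a connected weighted undirected graph given as cross-linked adjacency lists. For any root and any $2\le k\le n$, the tree $T_k$ can be computed without preprocessing in time $O(\mathrm{vol}_{k-1})$. The bound holds in expectation in the comparison model, and deterministically for integer weights.*

*Proof.* Run rounds $1,2,\dots$ until $k_j\ge k$. The last round has $2^j\le2\,\mathrm{vol}_{k-1}$, and the time bounds form a geometric series. Lemma 1 extracts $T_k$ from $T_{k_j}$. ∎

One can also stop the rounds when a given vertex $t\neq r$ appears. This finds a path from $r$ to $t$ that minimizes the heaviest edge, within the bound of Theorem 10 for the index $k$ with $v_k=t$.

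**Theorem 11.** *Let $G$ be a connected weighted undirected graph given as cross-linked adjacency lists. Its MST can be enumerated in connected order from any root $r$, without preprocessing and with $O(m)$ lazily initialized memory, with the following guarantees. Here $v$ is the vertex attached by the previous output, and $v=r$ at the start.*

*(a) For integer weights, the algorithm is deterministic and every delay is $O(\deg v)$.*

*(b) In the comparison model, for any fixed $\delta>0$, with probability at least $1-\delta$ every delay is $O(\deg v)$. The constant depends on $\delta$. Moreover, each delay has expectation $O(\Delta)$.*

*Proof.* As in [6], we hold computed edges back in a queue. A background computation runs rounds $1,2,\dots$ until $k_j=n$. After round $j$, it appends the edges of $T_{k_j}$ that are not in $T_{k_{j-1}}$, in breadth-first order from $r$.

Fix a constant $c$, to be chosen below. At the start and after each output, we perform $c\deg(v)$ background steps and then emit the next edge of the queue. If the queue is empty, the algorithm *stalls* and continues the background computation until an edge is available.

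**Correctness.** The trees $T_{k_j}$ are nested subtrees of the MST, and the last one is the MST. Each edge is emitted once, and after all edges between it and the root.

**Time complexity.** Let $\tau_j$ be the total time of the first $j$ rounds. Suppose that the algorithm is stalled during round $j$. Then all of $T_{k_{j-1}}$ has been emitted, and the background computation has received at least $c\,\mathrm{vol}_{k_{j-1}}\ge c\,2^{j-1}$ steps. So such a stall requires
$$\tau_j>c\,2^{j-1}. \tag{3}$$
For integer weights we have $\tau_j=O(2^j)$. A large enough $c$ rules out (3), which proves (a).

For (b), run each round alongside Prim's algorithm on $G'$ with a binary heap, and use whichever finishes first. Round $i$ then always takes time $O(i\,2^i)$. So the rounds $i\le j-\log j$ contribute $O(2^j)$ to $\tau_j$. Applying Lemma 9 to the remaining rounds gives a constant $C$ with
$$q_j:=\Pr[\tau_j>C2^j]\le j\,e^{-\Omega(2^j/j^2)}.$$

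Choose $j_0$ with $\sum_{j>j_0}q_j\le\delta$. Then choose $c\ge2C$ so large that the worst-case bound $\tau_j=O(j2^j)$ rules out (3) for all $j\le j_0$. With probability at least $1-\delta$, the algorithm never stalls. Furthermore, the expected total time spent in stalls is at most $\sum_j q_j\cdot O(j2^j)=O(1)$. This gives the bound on each expected delay.

**Space complexity.** Every round has $2^j=O(m)$, and the reductions are nested to constant depth. Each level uses $O(m)$ memory, which is reset between calls. The queue holds fewer than $n$ edges. ∎

## 4 Conclusions and Future Work

On cross-linked adjacency lists, the delay $O(\Delta)$ known for MST edges in arbitrary order can also be achieved in connected order, using either randomization or integer weights. The underlying result extends linear-time heap selection to prefixes of Prim's algorithm in all undirected graphs.

We do not obtain a deterministic linear bound in the comparison model. A deterministic MST algorithm removes the randomness from our MST calls, but not from Lemma 4. We also do not know whether the cross links are needed. Finally, the tables and atomic heaps make our constants very large, and we have not implemented the algorithms. A practical version would need a direct way to maintain the branching structure of Lemma 5.
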